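# Fitting under a general loss can destroy the uniform convergence of a Fourier series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trigonometric polynomials of order $n$ are fitted under a convex loss to $T$ observations at uniformly distributed nodes, with iid noise or none. Suppose the expected loss is not exactly quadratic near its minimum. Then for every choice of orders with $n\to\infty$ and $n/T\to0$ there is a function whose Fourier series converges uniformly but whose fits are unbounded. Its Fourier coefficients can be taken in $\ell^q$ for all $q>1$. This is sharp when the expected loss is $C^6$ near its minimum and positively curved there: with absolutely summable coefficients and slowly growing orders, the fits then converge uniformly.

**M.S.C. 2020:** 62G08, 42A10, 42A20.

**Key words:** asymmetric loss, sieve approximation, uniform convergence, Wiener algebra.

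## 1 Introduction

When errors of different sign or size carry different costs, it is natural to estimate a model under the loss by which it will be judged, see Weiss [13]. Heike and Demetrescu [6] apply this principle to a function with a uniformly convergent expansion, Fourier series being one of their examples. Their Proposition 1 states that the fitted coefficients are consistent in the $\ell^1$ norm if the order grows more slowly than the sample size. They infer that the fitted function converges uniformly.

Later work controls the uniform error through additional structure. For least squares the fit is linear, and the norm of a projection can be used, see Chen and Christensen [3]. For quantile loss, Belloni et al. [1] assume a uniform bound on the bias. They indicate in their Comment 2 that it holds for Fourier series in one variable when the Hölder exponent exceeds $1/2$. Cattaneo, Feng and Shigida [2] treat general losses with local bases, and Luo and Zhou [10] treat general sieves under an assumption on the bias. These results do not decide whether uniform convergence of the expansion is by itself inherited by the fit.

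This note shows that for Fourier series it is not, and that a slower growth of the order does not help. The only exception is an expected loss that is exactly quadratic near its minimum. The counterexample needs no smoothness of the loss, and its coefficients come arbitrarily close to being absolutely summable. We then show that no absolutely summable counterexample exists for slowly growing orders if the expected loss is $C^6$ and positively curved near its minimum.

Both results have relatives in harmonic analysis. Salem [11] showed that squaring a function can destroy the uniform convergence of its Fourier series, see also Kahane and Katznelson [8]. We use the same mixing of frequencies. A fit is defined implicitly, however, so we also have to solve its nonlinear first-order conditions far from the target function. For the positive result, a fixed-point argument among absolutely convergent series is unavailable, because only analytic functions operate on them, see Helson et al. [7]. We use other norms, in which smooth functions can be controlled.

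## 2 The fitting problem

Functions are defined on $\mathbb T=\mathbb R/2\pi\mathbb Z$, and integrals over $\mathbb T$ refer to the uniform probability measure. Let $\mathcal P_n$ be the real trigonometric polynomials of degree at most $n$.

**Assumption 1.** *The observations are $Y_t=f(x_t)+\varepsilon_t$, $t=1,\dots,T$, with iid errors $\varepsilon_t$.*

The errors may be identically zero.

**Assumption 2.** *The nodes $x_t$ are iid uniform on $\mathbb T$ and independent of the errors.*

**Assumption 3.** *The loss $\mathcal L\ge0$ is convex with $\mathcal L(0)=0$. The expected loss $R(u)=E\,\mathcal L(\varepsilon_t+u)$ is finite, and $0$ is its only minimizer.*

This covers all losses and errors admitted in [6]. We call $R$ *locally quadratic* if it equals a polynomial of degree two near $0$. The Lipschitz constant of $\mathcal L$ on $[\varepsilon_t-c,\varepsilon_t+c]$ is at most $\mathcal L(\varepsilon_t-c-1)+\mathcal L(\varepsilon_t+c+1)$, so it has finite mean.

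**Assumption 4.** *The orders $n=n_T$ are nonrandom, with $n\to\infty$ and $n/T\to0$.*

Put
$$J_T(u)=\frac1T\sum_{t=1}^T\mathcal L(\varepsilon_t+u(x_t)),\qquad J(u)=\int R(u(x))\,dx .$$
The fit $\widehat f_T$ is any measurable minimizer of $J_T(f-p)$ over $p\in\mathcal P_n$. The population fit $p_n$ is any minimizer of $J(f-p)$ over $\mathcal P_n$.

Write $c_k(f)$ for the Fourier coefficients and $S_nf$ for the partial sums. Let $U$ be the real functions with $S_nf\to f$ uniformly; this is the class allowed by Assumption 3 of [6]. Let $A$ be the functions with $\|f\|_A=\sum|c_k(f)|<\infty$. We use the same norm on $\mathbb T^2$.

To interpolate between the two classes, take weights $1=\omega_1\ge\omega_2\ge\dots>0$, and let $c_1^*\ge c_2^*\ge\dots$ be the numbers $|c_k(f)|$ in decreasing order. Let $U_\omega$ consist of the $f\in U$ for which
$$\|f\|_\omega=\sup_n\|S_nf\|_\infty+\sum_j\omega_jc_j^*$$
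is finite. It is a Banach space in which the trigonometric polynomials are dense. If $\inf\omega_j>0$, it consists of the real functions in $A$. If $\omega_j=1/\log(ej)$, its members have coefficients in every $\ell^q$ with $q>1$. We shall use
$$\|f\|_\omega\le2\|f\|_A,\qquad \sum_j\omega_jc_j^*\le k\|f\|_\infty+\omega_k\|f\|_A\quad(k\ge1).\tag{1}$$
The classical inequalities of Bernstein, Fejér–Jackson and M. Riesz used below can be found in Zygmund [15].

## 3 Divergence result

**Proposition 1.** *Let Assumptions 1 through 4 hold, let $R$ not be locally quadratic, and let $\omega_j\to0$. Then for all $f$ in a dense $G_\delta$ subset of $U_\omega$, and however the minimizers are chosen:*

*(a) $\|\widehat f_T\|_\infty\to\infty$ in probability along a subsequence of sample sizes;*

*(b) $\limsup_n\|p_n\|_\infty=\infty$.*

*Proof.* Steps 1 to 6 prove the following claim, and Step 7 deduces the proposition.

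*Claim. Let $0<\delta<1\le B$. There are $\gamma,C_0>0$ such that, for every large $n$, there are $g\in\mathcal P_{C_0n}$ and $q\in\mathcal P_n$ with $\|g\|_\omega\le12\delta$, $\|q\|_\infty\le C_0$ and*
$$J(g-p)\ge J(g-q)+\gamma\quad\text{for all }p\in\mathcal P_n\text{ with }\|p\|_\infty\le B.\tag{2}$$

The main part of the residual $g-q$ will oscillate with frequency $n+1$, with an amplitude that grows slowly from $2\delta$ to a large value as $x\to0$. Such growth violates the first-order conditions only by a small phase. We correct the phase with small terms of much higher frequency, which interact because $R$ is not quadratic.

*Step 1: a slowly varying amplitude.* For $0<\eta<1/2$ let
$$w_\eta(x)=1-(1-e^{ix})^\eta .$$
This function has only positive frequencies, and $w_\eta(0)=1$. Its values lie within $O(\eta)$ of $[0,1]$, and $w_\eta(x)\to0$ for $x\ne0$ as $\eta\to0$. We show that there is an absolute constant $C_1$ such that
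$$\limsup_{\eta\to0}\|F\circ w_\eta\|_A\le|F(0)|+C_1\max_{[0,1]}|DF|\tag{3}$$
whenever $F$ is $C^2$, in the real sense, near $[0,1]\subset\mathbb C$.

For $0<|x|\le\pi$ and $j=1,2$,
$$|w_\eta^{(j)}(x)|\le C\eta|x|^{\eta-j},\qquad|w_\eta(x)-w_\eta(-x)|\le C\eta|x|^\eta .$$
Let $D>\max_{[0,1]}|DF|$. For small $\eta$, the function $u=F\circ w_\eta$ satisfies the same bounds with $CD$ in place of $C$, since the term containing $D^2F$ has an extra factor $\eta$.

For $k\neq0$, split the integral of $u'e^{-ikx}$ at $|x|=1/|k|$. On the inner part write $e^{-ikx}=1+O(|kx|)$, and use the bounds on $u(x)-u(-x)$ and $u'$. On the outer part integrate by parts. Both parts are at most $CD\eta|k|^{-\eta}$. Hence $|c_k(u)|\le CD\eta|k|^{-1-\eta}$. Summing over $k$ and noting that $c_0(u)\to F(0)$ gives (3).

*Step 2: smoothing the loss.* Let $R'$ be the right derivative. The function $m\mapsto\int R'(m+\delta\cos z)\,dz$ is continuous and nondecreasing, negative at $-\delta$ and positive at $\delta$. Choose $0<b<\delta/2$ such that it is negative at $-\delta+2b$ and positive at $\delta-2b$. By monotonicity, for every $\rho\ge\delta$ and every random variable $Z$ with $|Z|\le b$,
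$$\int E\,R'(m+\rho\cos z+Z)\,dz\quad\begin{cases}>0&\text{if }m\ge\rho-b,\\<0&\text{if }m\le-\rho+b.\end{cases}\tag{4}$$

For $0<a\le b/2$ let $Z_0=\frac a8\sum_{j=1}^8\cos y_j$, with independent uniform $y_j$. Its characteristic function is $O(|t|^{-4})$, so it has a $C^2$ density, which is positive on $(-a,a)$. Put
$$\bar R(u)=E\,R(u+Z_0),\qquad\psi=\bar R' .$$
Then $\psi\in C^2$ and $\psi'\geq0$. Moreover $\psi'>0$ on $(-a,a)$, because $R'$ is not constant near $0$. Fix $a$ so small that $\psi''$ does not vanish identically on $[-b,b]$. This is possible, since otherwise $R$ would be a uniform limit of quadratics there.

Choose $M$ with $M\sqrt{b/(M+3\delta)}\ge B+2$, and let
$$\mathcal K=\{(m,\rho):\ \delta\le\rho\le M+3\delta,\ |m|\le\rho-b\}.$$
For $(m,\rho)\in\mathcal K$, the range of $r=m+\rho\cos z$ contains $[-b,b]$ and lies in $I_0=[-2M-6,2M+6]$. Thus $\int\psi''(r)^2\sin^2z\,dz$ has a positive minimum on $\mathcal K$. Approximating $\psi''$ on $I_0$, we obtain a real polynomial $P$ and $\tau_0>0$ with
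$$\int\psi''(r)P(r)\sin^2z\,dz\ge2\tau_0\quad\text{on }\mathcal K .$$
Let $C_2$ be the maximum of $\psi'$ on $[-2M-7,2M+7]$.

*Step 3: the high-frequency terms.* Let $\mu>0$. Its value will be given in Step 5 and depends only on the quantities fixed so far. Put
$$\Gamma(y)=\mu\Big(\sum_{k=1}^{N-1}\sin ky+\tfrac12\sin Ny\Big)=\mu\,\frac{1-\cos Ny}{2\tan(y/2)},\qquad G(y)=\lambda\sum_{k=1}^N\frac{\sin ky}k,$$
where $\lambda\sim2/(\mu\log N)$ is chosen so that $\int G\Gamma=1$. Both functions are odd and nonnegative on $[0,\pi]$, the second by the Fejér–Jackson inequality. Hence $G\Gamma\ge0$. As $N\to\infty$, $\|G\|_A$ stays bounded and all partial sums of $G$ are $O(\lambda)$. So $\|G\|_\omega\to0$ by (1).

Define
$$H(u,\beta)=\int\bar R\big(u+G(y)+\beta\Gamma(y)\big)\,dy,\qquad\Psi=\partial_uH .$$
The function $H$ is convex in $u$, and $\Psi\in C^2$. Since $\int\Gamma=0$ and $G\Gamma$ is a probability density, the mean value theorem gives
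$$\partial_\beta\Psi(u,0)=\int\big[\psi'(u+G)-\psi'(u)\big]\Gamma\,dy\longrightarrow\psi''(u)$$
uniformly on $I_0$. Fix $N$ so large that $\|G\|_\omega\le a/8$ and
$$\tau(m,\rho):=\int\partial_\beta\Psi(r,0)P(r)\sin^2z\,dz\ge\tau_0\quad\text{on }\mathcal K.\tag{5}$$
Then $0\le\partial_u\Psi(u,0)\le C_2$ on $I_0$. Also, for some $c>0$,
$$\partial_u\Psi(u,\beta)\ge c\quad\text{if }|u|\le a/2\text{ and }|\beta|\,\|\Gamma\|_\infty\le a/8.\tag{6}$$

*Step 4: the first-order conditions.* Apply (4) with $Z=Z_0+G(y)$, where $y$ is uniform and independent of $Z_0$. For each $\rho\in[\delta,M+3\delta]$ we obtain $m=m(\rho)$ with $(m,\rho)\in\mathcal K$ and $\int\Psi(m+\rho\cos z,0)\,dz=0$.

On $\mathcal K$, the Gram matrix of $1$ and $\cos z$ with weight $\partial_u\Psi(r,0)$ is positive definite by (6). Therefore $m(\rho)$ is unique and $C^2$. The function
$$v(\rho)=\int\Psi\big(m(\rho)+\rho\cos z,0\big)\cos z\,dz$$
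satisfies $0<v'\le C_2$, because $v'$ is a Schur complement of that matrix.

Choose a real polynomial $V$ close to $t\mapsto v(2\delta+Mt)$ in $C^1[0,1]$, and put $s(t)=v^{-1}(V(t))-2\delta-Mt$. We take the approximation so good that, on $[0,1]$,
$$|V'|\le MC_2+1,\qquad|s|,\ |s'|\le\frac{\delta}{2+2C_1}.$$

For $w=t+i\theta\in\mathbb C$ and real unknowns $m,s,\beta$, set
$$r=m+\operatorname{Re}\big((2\delta+s+M\bar w)e^{iz}\big),\qquad\chi=\Psi\big(r,\beta P(r)\sin z\big),$$
and consider the equations
$$\int\chi\,dz=0,\qquad\int\chi\cos z\,dz=\operatorname{Re}V(w),\qquad\int\chi\sin z\,dz=-\operatorname{Im}V(w).\tag{7}$$
For $w=t\in[0,1]$ they are solved by $(m(\rho),s(t),0)$, where $\rho=2\delta+s(t)+Mt$. By parity in $z$, the Jacobian in $(m,s,\beta)$ at these solutions is block diagonal. Its blocks are the Gram matrix and the number $\tau$ of (5). The implicit function theorem therefore extends the solution to a $C^2$ map $w\mapsto(m,s,\beta)$ on a complex neighbourhood of $[0,1]$.

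Differentiating (7) in $\theta$ at $\theta=0$ gives
$$\partial_\theta m=\partial_\theta s=0,\qquad\tau\,\partial_\theta\beta=-V'(t)-M\int\partial_u\Psi(r,0)\sin^2z\,dz .$$
Consequently, on $[0,1]$,
$$|s|,\ |Ds|\le\frac\delta{2+2C_1},\qquad\beta=0,\qquad|D\beta|\le\frac{2MC_2+1}{\tau_0}.\tag{8}$$

*Step 5: bounded polynomials are not optimal.* Substitute $w=w_\eta(x)$. Then $r$ and $\chi$ become continuous functions of $(x,z)\in\mathbb T^2$, as do
$$g_0=(2\delta+s)\cos z,\qquad q_0=-m-M\operatorname{Re}(\bar we^{iz}),\qquad h=\beta P(r)\sin z .$$
Note that $r=g_0-q_0$. Each of $g_0,q_0,h$ is a trigonometric polynomial in $z$, of degree at most $\deg P+1$, whose coefficients are covered by (3).

By (3) and (8), for small $\eta$ we have $\|q_0\|_A<\infty$ and
$$\|g_0\|_A<3\delta,\qquad\|h\|_A<C_3 .\tag{9}$$
Here $C_3$ depends only on $C_1,C_2,M,P$ and $\tau_0$. We may thus take $\mu=\delta/C_3$ in Step 3.

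By (1), there is $0<\zeta<a/8$ such that $\sum\omega_jc_j^*\le\delta$ for every function with supremum norm at most $\zeta$ and $A$ norm at most $C_3\|\Gamma\|_A$. Since $\beta=0$ on $[0,1]$, we can fix $\eta$ so that (9) holds and
$$\|h\|_\infty\|\Gamma\|_A<\zeta.\tag{10}$$

For a function $F$ on $\mathbb T^2$ write $F^{[n]}(x)=F(x,(n+1)x)$, and put
$$\widetilde J(p)=\int H\big(g_0^{[n]}-p,\,h^{[n]}\big)\,dx .$$
Let $p\in\mathcal P_n$ with $\|p\|_\infty\le B$. Then
$$\widetilde J(p)-\widetilde J(q_0^{[n]})=\int\chi^{[n]}\,(q_0^{[n]}-p)\,dx+\int\Delta\,dx,\tag{11}$$
where $\Delta\ge0$ by convexity. By (6) and (10), wherever $|r^{[n]}|\le a/4$ we have
$$\Delta\ge\tfrac c2\min\big(|q_0^{[n]}-p|,\,a/4\big)^2 .$$

The first integral in (11) tends to $0$ uniformly in $p$. Indeed, (7) says that $\int\chi\,dz=0$ and $\int\chi e^{-iz}dz=V(w_\eta(x))$. So the coefficient of $e^{i(kx+lz)}$ in $\chi$ vanishes when $l=0$, when $l=1$ and $k<0$, and when $l=-1$ and $k>0$. For any fixed Fejér mean $F$ of $\chi$, the function $F^{[n]}$ is therefore orthogonal to $\mathcal P_n$ for large $n$. For any fixed truncation $F$ of the series of $q_0$ in $x$, we have $F^{[n]}\in\mathcal P_n$ for large $n$, because $\bar w_\eta$ has only negative frequencies. Both approximations converge uniformly, which proves the assertion.

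The second integral is bounded below. At $x=0$ we have $r=m_1+\rho_1\cos z$ with $(m_1,\rho_1)\in\mathcal K$, and $q_0=-m_1-M\cos z$. At the zero $z_0\in(0,\pi)$ of $r$,
$$\partial_zq_0=M\sqrt{1-m_1^2/\rho_1^2}\ge M\sqrt{b/\rho_1}\ge B+2 .$$
Hence there is an interval $I$, of length $\ell>0$, on which $|r(0,z)|\le a/8$ and $\partial_zq_0(0,z)\ge B+1$. Bernstein's inequality gives $\|p'\|_\infty\le nB$. Thus $q_0(0,z)-p(z/(n+1))$ has slope at least $1$ on each interval $I+2\pi j$, and modulus at least $\ell/4$ on half of it.

Now restrict $x$ to a fixed arc around $0$ on which $r$ and $q_0$ differ from their values at $x=0$ by at most $\min(a,\ell)/8$. For large $n$ we obtain $|r^{[n]}|\le a/4$ and $|q_0^{[n]}-p|\ge\ell/8$ on a set whose measure is bounded below independently of $n$ and $p$. So there is $\gamma>0$ such that, for large $n$ and all these $p$,
$$\widetilde J(p)\ge\widetilde J(q_0^{[n]})+3\gamma.\tag{12}$$

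*Step 6: return to one variable.* Replace $g_0,q_0,h$ by truncations of their Fourier series in $x$, of a fixed high order. Then (9) and (10) persist, and (12) holds with $2\gamma$. For large $n$, $q=q_0^{[n]}$ belongs to $\mathcal P_n$. For a large integer $K$, define
$$g(x)=g_0^{[n]}(x)+G(Knx)+h^{[n]}(x)\Gamma(Knx)+\frac a8\sum_{j=1}^8\cos(K^{j+1}nx).$$

If a continuous function $F$ on $\mathbb T^2$ is $\Lambda$-Lipschitz in its first variable, then
$$\Big|\int F(x,kx)\,dx-\iint F\Big|\le\frac{2\pi\Lambda}k .$$
Apply this to the frequencies $K^9n,K^8n,\dots,Kn$ in turn. With Bernstein's inequality it yields $J(g-p)=\widetilde J(p)+O(1/K)$, uniformly in $n$ and in $p\in\mathcal P_n$ with $\|p\|_\infty\le\max(B,\|q_0\|_\infty)$. This proves (2) for a large fixed $K$.

By (1) and (9), the first, second and fourth terms of $g$ have $\omega$-norms at most $6\delta$, $\delta$ and $2\delta$. The third term is the sum of the blocks $c_k(\Gamma)e^{ikKnx}h^{[n]}(x)$, which occupy disjoint frequency intervals when $K$ is large. A partial sum contains some whole blocks and parts of at most two others. It is therefore bounded by
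$$\|\Gamma\|_A\|h\|_\infty+\mu\|h\|_A\le2\delta .$$
The weighted coefficient sum of the third term is at most $\delta$ by (9) and (10). Hence $\|g\|_\omega\le12\delta$, and the claim is proved.

*Step 7: sampling and category.* We first show that, for each fixed $C$,
$$\sup\big\{|J_T(u)-J(u)|:\ u\in\mathcal P_{Cn},\ \|u\|_\infty\le C\big\}\xrightarrow{p}0.\tag{13}$$
Divide $\mathbb T$ into $k$ equal arcs, where $n/k\to0$ and $k/T\to0$, and let $T_j$ count the nodes in arc $j$. By Bernstein's inequality, replacing $u$ by a constant on each arc changes both criteria by $O_p(n/k)$, uniformly in $u$.

Let $d(i)$ be the expected supremum over $|b|\le C$ of $|i^{-1}\sum_{t\le i}\mathcal L(\varepsilon_t+b)-R(b)|$, with $d(0)=0$. The uniform law of large numbers gives $d(i)\to0$. Over the step functions, the expected supremum of $|J_T-J|$ is at most
$$E\sum_j\frac{T_j}Td(T_j)+\max_{[-C,C]}R\cdot E\sum_j\Big|\frac{T_j}T-\frac1k\Big| .$$
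The first term tends to $0$, since arcs with fewer than $i$ nodes carry total weight at most $ki/T$. The second is $O(\sqrt{k/T})$. This proves (13).

For an integer $B\geq2$, consider the event
$$\min_{p\in\mathcal P_n,\ \|p\|_\infty\le B}J_T(f-p)>\inf_{p\in\mathcal P_n}J_T(f-p).$$
On this event every minimizer has norm greater than $B$. Let $O_B$ be the set of $f\in U_\omega$ for which it has probability greater than $1-1/B$ for some $T\ge B$. For each outcome the inequality is an open condition on $f$, so $O_B$ is open by Fatou's lemma.

Given a trigonometric polynomial $f_0$, apply the claim with $B+\|f_0\|_\infty$ in place of $B$. By (2) and (13), $f_0+g\in O_B$ for large $T$. Since $\delta$ is arbitrary, $O_B$ is dense. Baire's theorem gives (a). The same argument with $J$ in place of $J_T$ gives (b). □

**Remark 1.** Without noise, $R=\mathcal L$. Proposition 1 then applies to the quantile, asymmetric quadratic and linex losses, and to $|u|^r$ for $r\ge1$, $r\ne2$. With nondegenerate Gaussian noise satisfying Assumption 3, it applies to every loss except a multiple of the squared error. Indeed, $R$ is then entire, and it determines $\mathcal L$ by uniqueness of the Laplace transform.

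**Remark 2.** Convergence of the coefficients in $\ell^1$ would imply uniform convergence, so Proposition 1 of [6] does not hold as stated. Its proof passes from pointwise to uniform convergence of convex criteria, a step that is valid in a fixed finite dimension. Part (b) shows that the failure is already present in the bias.

## 4 Convergence result

We now show that, for smooth expected losses with positive curvature, the condition $\omega_j\to0$ cannot be removed. Put $\tau_n=\sum_{|k|>n}|c_k(f)|$.

**Proposition 2.** *Let Assumption 3 hold, with $R$ of class $C^6$ near $0$ and $R''(0)>0$. There are $c,C>0$, depending only on $R$, with the following property. If $f\in A$ is real and $\tau_n\le c$, then $p_n$ is unique and*
$$\|p_n-S_nf\|_\infty\le C\tau_n^2 .$$
*In particular, $p_n\to f$ uniformly for every real $f\in A$.*

*Proof.* Step 1 introduces norms that control both partial sums and superposition. Step 2 gives an approximate inverse for the linearized equation. Step 3 solves the first-order conditions by Newton's method. Until the last paragraph, $C$ denotes absolute constants.

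*Step 1: a scale of norms.* Let $\mathcal W_m$ consist of the complex trigonometric polynomials whose frequencies lie in a set
$$\Big\{\sum_{i=1}^m\epsilon_ik_i:\ \epsilon_i\in\{-1,0,1\}\Big\}$$
for some integers $k_1,\dots,k_m$. For complex $h\in A$ and $0<\sigma\le1$, define
$$N_\sigma(h)=\inf\Big\{\sum_je^{\sigma m_j}\|h_j\|_\infty:\ h=\sum_jh_j,\ h_j\in\mathcal W_{m_j}\Big\}.$$
These norms increase with $\sigma$, are invariant under conjugation, and satisfy $N_\sigma(1)=1$ and $\|h\|_\infty\le N_\sigma(h)\le e\|h\|_A$. They are submultiplicative, since $\mathcal W_m\mathcal W_{m'}\subset\mathcal W_{m+m'}$.

Let $\Pi_I$ be the projection onto a finite or infinite interval $I$ of frequencies. We claim that
$$N_{\sigma/2}(\Pi_Ih)\le C\sigma^{-1}\log(e/\sigma)\,N_\sigma(h),\tag{14}$$
$$N_{\theta\sigma}(e^{ih})\le\exp\big(2\sqrt\theta\,N_\sigma(h)\big)\qquad(h\text{ real},\ 0<\theta\le1).\tag{15}$$

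For (14), let $h\in\mathcal W_m$ with $m\geq1$, and let $u=\Pi_Ih\in\mathcal W_m$. For an integer $r\ge1$, the power $u^r$ has at most $(2r+1)^m$ frequencies. The Cauchy–Schwarz inequality and M. Riesz's bound $\|\Pi_Ih\|_{2r}\le Cr\|h\|_{2r}$ give
$$\|u\|_\infty\le(2r+1)^{m/(2r)}\|u\|_{2r}\le Cr(2r+1)^{m/(2r)}\|h\|_\infty .$$
With $r=\lceil m\log(em)\rceil$, this is at most $Cm\log(em)\|h\|_\infty$. Maximizing $m\log(em)e^{-\sigma m/2}$ over $m$ proves (14).

For (15), write $h=\sum a_jh_j$ with $a_j>0$ and real $h_j\in\mathcal W_{m_j}$ of supremum norm one. Let $a=\sum a_j$. Since $|1+i\sqrt\theta h_j|\le e^{\theta/2}$ and $e^{\theta x}\le1+\theta e^x$,
$$N_{\theta\sigma}(a+i\sqrt\theta h)\le\sum_ja_je^{\theta(\sigma m_j+1/2)}\le a+2\theta\sum_ja_je^{\sigma m_j}.$$
Now apply submultiplicativity to $e^{ih}=e^{-a/\sqrt\theta}\exp\big((a+i\sqrt\theta h)/\sqrt\theta\big)$, and take the infimum over representations. This argument uses the idea of the imaginary Riesz products of Salem and Zygmund [12].

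*Step 2: an approximate inverse.* Write $u\equiv v$ if $S_nu=S_nv$. Let $\varphi$ be a complex trigonometric polynomial of degree at most $n$, with $\kappa=\overline{c_{-n}(\varphi)}\ne0$. Following the inversion formula of Gohberg and Semencul [4], put
$$Q_\varphi h=\frac{\varphi\,\Pi_{\ge0}(\bar\varphi h)-\bar\varphi\,\Pi_{>0}(\varphi h)}\kappa=\frac{\bar\varphi\,\Pi_{\le0}(\varphi h)-\varphi\,\Pi_{<0}(\bar\varphi h)}\kappa .$$
The two expressions show that $Q_\varphi h$ has degree at most $n$.

Suppose that $w\in A$ is real and $w\varphi\equiv e^{-inx}+s$ for some $s\in A$. Then
$$wQ_\varphi h\equiv h+\mathcal E,\qquad\kappa\mathcal E=h\,\Pi_{<0}(\bar s\varphi-s\bar\varphi)+s\,\Pi_{\ge0}(\bar\varphi h)-\bar s\,\Pi_{>0}(\varphi h).\tag{16}$$
To see this, write $w\varphi=a+b+s$, where $a-e^{-inx}$ has frequencies below $-n$ and $b$ has frequencies above $n$. Discarding products with no frequency in $[-n,n]$ gives
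$$\kappa wQ_\varphi h\equiv Dh+s\,\Pi_{\ge0}(\bar\varphi h)-\bar s\,\Pi_{>0}(\varphi h),\qquad D=a\bar\varphi-\bar b\varphi .$$
The function $D$ has constant term $\kappa$ and no positive frequencies. Since $w|\varphi|^2$ is real, $D-\bar D=\bar s\varphi-s\bar\varphi$. Hence $D=\kappa+\Pi_{<0}(\bar s\varphi-s\bar\varphi)$, which proves (16).

Let $\sigma_j=4^{-j}$ and $L=9/2$. If $N_{\sigma_j}(\varphi-e^{-inx})\le1/4$, then (14) gives, for $\sigma=\sigma_j$ and for $\sigma=\sigma_j/2$,
$$N_{\sigma/2}(Q_\varphi h)\le CL^jN_\sigma(h),\qquad N_{\sigma/2}(\mathcal E)\le CL^jN_\sigma(s)N_\sigma(h).\tag{17}$$

*Step 3: the iteration.* Let $g$ be real, with $\|g\|_A\le1$ and $S_ng=0$. Let $\psi(u)=u+\phi(u)$, where $\phi$ is real, supported in $[-4,4]$, and $\|\phi\|_{C^5}\le\epsilon$. We show that, if $\epsilon$ is below an absolute constant, there is $q\in\mathcal P_n$ with
$$\psi(g-q)\equiv0,\qquad\|q\|_\infty\le C\epsilon.\tag{18}$$
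We use the analytic smoothing method of Moser and Zehnder, see [14], and update the inverse along with the solution, as in Hald [5].

Write $\phi(u)=\int_{\mathbb R}\check\phi(t)e^{itu}dt$, so that $\int_{\mathbb R}(1+t^{10})|\check\phi|^2dt\le C\epsilon^2$. Put
$$\psi_0(u)=u,\qquad\psi_j(u)=u+\int_{|t|\le2^j}\check\phi(t)e^{itu}dt\quad(j\ge1).$$
Let $\alpha\ge\epsilon$ be small; the constants below do not depend on it. We construct $q_j\in\mathcal P_n$, complex $\varphi_j$ of degree at most $n$, and $r_j,s_j\in A$ with $r_j$ real. Writing $w_j=\psi_j'(g-q_j)$, they will satisfy
$$\psi_j(g-q_j)\equiv r_j,\qquad w_j\varphi_j\equiv e^{-inx}+s_j,$$
$$N_{\sigma_j}(r_j)\le\alpha\,22^{-j},\qquad N_{\sigma_j}(s_j)\le\alpha(L/22)^j,\tag{19}$$
and, for $i<j$,
$$N_{\sigma_i/2}(q_{i+1}-q_i)\le C\alpha(L/22)^i,\qquad N_{\sigma_{i+1}}(\varphi_{i+1}-\varphi_i)\le C\alpha(L^2/22)^i.\tag{20}$$
The number $22$ is chosen because $L^2<22<2^{9/2}$. Start with $q_0=r_0=s_0=0$ and $\varphi_0=e^{-inx}$.

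Suppose stage $j$ has been reached. For small $\alpha$, (20) ensures that (17) applies to $Q=Q_{\varphi_j}$. Put
$$d=\operatorname{Re}Qr_j,\qquad q_{j+1}=q_j+d .$$
The first bound of (20) for $i=j$ follows from (17) and (19).

Let $h=g-q_j-\vartheta d$ with $0\le\vartheta\le1$, and let $|t|\le2^{j+1}$. Applying (15) separately to $g$ and to each increment gives, for small $\alpha$,
$$N_{\sigma_j/2}(e^{ith})\le\exp\Big(4e+4\sum_{i\le j}2^iN_{\sigma_i/2}(q_{i+1}-q_i)\Big)\le e^{12}.$$
By the Cauchy–Schwarz inequality in $t$, the $N_{\sigma_j/2}$ norms of
$$\psi_j''(h),\qquad(\psi_{j+1}-\psi_j)(h),\qquad(\psi_{j+1}'-\psi_j')(h)$$
are then at most $C$, $C\epsilon2^{-9j/2}$ and $C\epsilon2^{-7j/2}$, respectively.

By (16), $w_jd\equiv r_j+\operatorname{Re}\mathcal E$. Taylor's formula thus allows the choice
$$r_{j+1}=-\operatorname{Re}\mathcal E+d^2\int_0^1(1-\vartheta)\psi_j''(g-q_j-\vartheta d)\,d\vartheta+(\psi_{j+1}-\psi_j)(g-q_{j+1}),$$
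and we obtain
$$N_{\sigma_j/2}(r_{j+1})\le C\alpha^2(L/22)^{2j}+C\epsilon2^{-9j/2}\le C(\alpha^2+\epsilon)\,22^{-j}.$$

The same estimates give $N_{\sigma_j/2}(w_{j+1}-w_j)\le C\alpha(L/22)^j$. Hence $w_{j+1}\varphi_j\equiv e^{-inx}+s'$, where
$$s'=s_j+(w_{j+1}-w_j)\varphi_j,\qquad N_{\sigma_j/2}(s')\le C\alpha(L/22)^j .$$
Put $\varphi_{j+1}=\varphi_j-Qs'$, and apply (16) and (17) with $w=w_{j+1}$, $h=s=s'$ and $\sigma=\sigma_j/2$. This gives the second bound of (20) for $i=j$, and a new defect $s_{j+1}$ with
$$N_{\sigma_{j+1}}(s_{j+1})\le C\alpha^2L^j(L/22)^{2j}\le C\alpha^2(L/22)^j .$$
Take $\alpha$ to be a large absolute multiple of $\epsilon$, and then take $\epsilon$ small. Now (19) holds at stage $j+1$. By (20) the $q_j$ converge uniformly, and their limit satisfies (18).

Finally, we may assume $\tau_n>0$. Let $g=(f-S_nf)/\tau_n$. Let $\phi$ be the product of $R'(\tau_nu)/(\tau_nR''(0))-u$ with a fixed smooth cutoff that equals $1$ on $[-2,2]$ and is supported in $[-4,4]$. Then $\|\phi\|_{C^5}=O(\tau_n)$. For small $\tau_n$, the solution of (18) satisfies $|g-q|\le2$. So $p=S_nf+\tau_nq$ solves $S_nR'(f-p)=0$. The criterion is convex, and its Hessian at $p$ is positive definite. Hence $p$ is its only minimizer, and $\|p-S_nf\|_\infty=O(\tau_n^2)$. □

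**Remark 3.** For real $h$ with $\|h\|_A\le\lambda$ and $\lambda\geq1$, (14) and (15) with $\theta=\lambda^{-2}$ give
$$\sup_n\|S_ne^{ih}\|_\infty\le C\lambda^2\log(e\lambda).$$
By Fourier inversion of a compactly supported modification of $F$, it follows that $F\circ h\in U$ for every real $F\in C^3$ and every real $h\in A$. In contrast, $F\circ h\in A$ for all such $h$ forces $F$ to be analytic [7].

It remains to account for sampling. Let $W_t$ be the Lipschitz constant of $\mathcal L$ on $[\varepsilon_t-1,\varepsilon_t+1]$, and put
$$\lambda_T=\frac1T\,E\Big(\sum_{t=1}^TW_t^2\Big)^{1/2}.$$
Since $EW_t<\infty$, truncation shows that $\lambda_T\to0$. If $EW_t^2<\infty$, then $\lambda_T=O(T^{-1/2})$.

**Proposition 3.** *Let Assumptions 1 through 4 hold with $n\lambda_T\to0$. Then $\|\widehat f_T-f\|_\infty\xrightarrow{p}0$ in each of the following cases:*

*(a) $R$ is locally quadratic and $f\in U$;*

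*(b) $R$ is $C^6$ near $0$, $R''(0)>0$, and $f\in A$.*

*Proof.* In case (a), $p_n=S_nf$ for large $n$. In case (b), Proposition 2 applies. In both cases $u=f-p_n\to0$ uniformly.

Fix a small $\epsilon>0$ and let $r=\epsilon/\sqrt{2n+1}$. Every $v\in\mathcal P_n$ with $\|v\|_2\le r$ has $\|v\|_\infty\le\epsilon$. For large $n$, therefore,
$$J(u-v)-J(u)\ge R''(0)r^2/4\quad\text{if }\|v\|_2=r .$$

Let $\xi_t$ be independent random signs. The contraction principle [9, Theorem 4.12] states that applying $1$-Lipschitz maps vanishing at $0$ to the coordinates increases an expected absolute Rademacher supremum by a factor of at most two. Together with symmetrization, it gives
$$E\sup_{\|v\|_2\le r}\big|(J_T-J)(u-v)-(J_T-J)(u)\big|\le4E\sup_{\|v\|_2\le r}\Big|\frac1T\sum_t\xi_tW_tv(x_t)\Big|\le4\epsilon\lambda_T=o(r^2).$$
With probability tending to one, $J_T(u-v)>J_T(u)$ on the whole sphere $\|v\|_2=r$. By convexity every minimizer then lies inside it, so $\|\widehat f_T-p_n\|_\infty\le\epsilon$. □

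Call a class of real functions *uniformly recoverable* if some sequence of orders satisfying Assumption 4 gives $\|\widehat f_T-f\|_\infty\xrightarrow{p}0$ for each $f$ in the class. Propositions 1 and 3 combine as follows.

**Corollary.** *Let Assumptions 1 through 3 hold.*

*(a) $U$ is uniformly recoverable if and only if $R$ is locally quadratic.*

*(b) Suppose $R$ is $C^6$ near $0$, has $R''(0)>0$, and is not locally quadratic. Then $U_\omega$ is uniformly recoverable if and only if $\inf_j\omega_j>0$. The class of $f\in U$ with coefficients in $\ell^q$ is uniformly recoverable if and only if $q\le1$.*

## 5 Concluding remarks

For Fourier series and uniform nodes, the uniform convergence asserted in [6] can be secured on the whole class $U$ exactly when the expected loss is locally quadratic. For other smooth, positively curved expected losses, absolute summability is the exact requirement within the scale $U_\omega$. This includes linex loss, and quantile loss with an error density that is positive and $C^4$ near the quantile.

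The function in Proposition 1(a) depends on the sequence of orders, and the divergence is shown along a subsequence. We have not determined whether absolute summability still suffices when $R$ is less smooth or has zero curvature, as for noiseless absolute-error or quartic loss.
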